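# Path Splicing for Service Function Chaining: A Tight √log n Overload Bound in Hub Networks with Consolidated Middleboxes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Routing through chains of middleboxes is limited by switch memory, link capacity and processing capacity. Gushchin, Walid and Tang round a linear relaxation of this problem by sampling whole paths, and lose a factor of order $\log n$ in a network with $n$ nodes. Standard refinements give $\log n/\log\log n$. We determine the best possible loss for hub networks, in which consolidated (multi-function) middleboxes are connected through an unconstrained core and are charged per visit. Suppose that the relaxation meets all demands, that the switch of each middlebox can hold the rules of one path, and that a path may return to a middlebox. Then a randomized algorithm that splices pieces of different paths meets all demands and overloads every resource by a factor $O(\sqrt{\log n})$. We construct networks in which every routing needs overload $\Omega(\sqrt{\log n})$. If the functions of each middlebox are consecutive in every chain, returns are unnecessary and the tight bound is $\Theta(\sqrt{\log k})$ for chains of length at most $k\ge2$.**

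## I. Introduction

Service function chaining steers each flow through a prescribed sequence of network functions. Every path used for this purpose occupies entries in switch tables, and its traffic consumes link and middlebox capacity. A table entry is needed however little traffic the path carries, which makes the routing problem discrete.

Gushchin, Walid and Tang [1] relax the problem to a linear program and keep each path with the probability that the program assigns to it. Their Theorem 1 bounds the table overload by $1+\epsilon$ when each table can hold $(4+2\epsilon)\epsilon^{-2}\log n$ paths. Their Theorem 2 restores link and middlebox feasibility by dividing all flows by a factor of order $\log n$. Known rounding results reduce such losses to $O(\log n/\log\log n)$ [2], [3], and this order is optimal in general directed networks [4].

It is remarked in [1] that the approach also covers consolidated middleboxes, each of which performs a set of functions. Such devices offer a freedom that path sampling does not use: a flow can follow one fractional path for part of its chain and then change to another. The change is not free, because it may add middlebox visits. The goal of this work is to measure how much this freedom is worth.

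We study *hub networks*, whose core is unconstrained, and we charge a middlebox once per visit, as in [1]. A network has *width* $w\ge 1$ if every middlebox, with its switch and links, can accommodate $w$ paths. We obtain the following results for instances whose relaxation meets all demands.

- If paths may return to a middlebox, all demands can be met with overload $O(1+\sqrt{(\log n)/w})$ (Theorem 1). If the functions of each middlebox are consecutive in every chain, no returns are needed and $n$ can be replaced by $2k$, where $k$ bounds the chain length.
- Both bounds are tight for every width. Moreover, even with very large tables that may be overloaded by any constant factor, a factor $\Omega(\sqrt{\log n})$ of throughput can be lost (Theorem 2).
- The worst-case overload rises to $\Omega(\log n/\log\log n)$ if returns are forbidden for arbitrary function sets, or if the hub is replaced by a constrained two-tier core (Theorem 3).

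Section II fixes the model. Section III presents and analyzes the algorithm, and section IV gives the lower bounds. Earlier work is discussed in section V, and section VI concludes.

## II. Problem Formulation

### A. Network Resources and Commodities

A *hub network* has one hub switch with unlimited memory, which represents a non-blocking core. Every other switch is joined to the hub by two opposite links. It is either a *terminal switch*, where commodities start and end, or a *service switch*, to which one middlebox is attached by two opposite links. The network has $n$ nodes. Switch $v$ can hold $b(v)$ rules, link $e$ has capacity $c(e)$, and middlebox $\mu$ has capacity $g(\mu)$. Capacities may be infinite.

Commodity $a_i$ has a source, a destination, a demand $d_i$, and a nonempty chain of at most $k$ functions. Each middlebox performs an arbitrary set of functions. In one visit it can apply any run of consecutive functions of a chain that lie in this set.

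A *path* for $a_i$ is given by a partition of its chain into intervals, each assigned to a middlebox that can perform it. The traffic goes from the source to the hub, makes a round trip to each of these middleboxes in order, and leaves for the destination. Any other walk that applies the chain can be shortened to this form without raising a load. Each visit takes two rules at the service switch and charges the flow once to the middlebox and to each of its four access links.

Following [1], a path is *admissible* if it visits no middlebox twice. Otherwise it has *returns*. Every visit is charged in full, and different visits can be told apart by a tag, as in [5].

The middleboxes are *contiguous* if, in every chain, the positions that a given middlebox can perform are consecutive. In that case any path can be made admissible without raising a load. It suffices to let a repeated middlebox perform everything from its first visit to its last.

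**TABLE I: Main notations.**

| Symbol | Meaning |
|---|---|
| $v(p)$ | number of rules that path $p$ needs at switch $v$ |
| $c(p)$ | minimum of the demand and of the link and middlebox capacities on $p$ |
| $\kappa(\mu)$ | least capacity among $\mu$ and the four links between $\mu$ and the hub |
| $w$ | width |
| $L$ | number of sampled paths per stream |
| $\Delta$, $\beta$ | maximum size and budget of a color |

### B. Linear Relaxation and Overload

A routing assigns flows $f(p)\ge0$ to paths. Its load at switch $v$ is $\sum_{p:f(p)>0}v(p)$. The *overload* of a resource is its load divided by its capacity.

Given a set $\mathcal P$ of admissible paths, the relaxation (4) of [1] maximizes $D$ over $x\in[0,1]^{\mathcal P}$ subject to

$$
\begin{aligned}
&\sum_{p\ni v}x(p)v(p)\le b(v), &&\sum_{p\ni e}x(p)c(p)\le c(e),\\
&\sum_{p\ni \mu}x(p)c(p)\le g(\mu), &&\sum_{p\in a_i}x(p)c(p)\ge D\,d_i
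\end{aligned}\tag{1}
$$

for all $v,e,\mu,i$. We consider solutions with $D\ge1$, which is also the main case in [1]. Without such a condition, arbitrarily many commodities could share one table entry fractionally.

For a positive integer $w$, the network has *width* $w$ if $b(v)\ge2w$ at every service switch and $\kappa(\mu)\ge w\,c(p)$ whenever $p\in\mathcal P$ visits $\mu$. For $w=1$ the second condition always holds.

## III. Randomized Splicing Algorithm

The algorithm has three steps. The first samples many candidate paths and turns the resource constraints into a covering problem with colored intervals. The second reserves a small random fraction of these intervals, which covers almost all of each chain. The third covers the rest by following one candidate at a time, changing candidates where a middlebox is crowded.

Let $\Lambda=\ln n$. For contiguous middleboxes we also give a *short-chain variant*, in which $\Lambda=\ln(2k)$. Set

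$$
m=\big\lceil\sqrt{\Lambda/w}\,\big\rceil,\qquad L=8m^2,\qquad \Delta=Lw,\qquad \beta=\frac{120\Delta}{m}=960\,mw. \tag{2}
$$

Then $\Delta\ge8\Lambda$, $\Delta\ge L$ and $\beta\ge120\sqrt\Delta$.

### A. Step 1: Streams, Sampling and Colors

For each commodity, sort its paths by decreasing $c(p)$, lay their masses $x(p)$ end to end, and cut them into buckets of mass $1/2$. Each full bucket is a *stream*. Its rate $\sigma$ is the least $c(p)$ in the bucket. Its path distribution gives each path twice its mass in the bucket.

The first bucket carries flow at most $d_i/2$. Each later bucket, including an incomplete last one, carries at most half the rate of its predecessor. Hence the rates of the streams of $a_i$ satisfy

$$\sum\sigma\ \ge\ (2D-1)d_i\ \ge\ D\,d_i. \tag{3}$$

It therefore suffices to give each stream one path. If the streams draw paths from their distributions, every expected load is at most twice the capacity. Loads at terminal switches and their links do not depend on the paths, so their overload is always at most 2.

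Give a visit of a stream to middlebox $\mu$, with service switch $v$, two *weights*: $2w/b(v)$ and $w\sigma/\kappa(\mu)$. Both lie in $[0,1]$. At each middlebox, each weight has expected total at most $2w$.

These are at most $n$ linear constraints on the distributions. Move to a vertex of the polytope that they define, without enlarging any support. At most $n$ streams then have more than one path in their support. Route all other streams on their single paths, which contributes overload at most 2.

Each remaining stream now draws $L$ independent paths, with *labels* $1,\dots,L$. Each weight total has expectation at most $2\Delta$. By the Chernoff bound it exceeds $6\Delta$ with probability at most $e^{-2\Delta}$. When $\Lambda=\ln n$, all totals are at most $6\Delta$ with probability at least $1-1/n$, and we repeat until they are.

The short-chain variant uses a theorem of Harris and Srinivasan [3, Eq. (4)] instead.

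> Suppose that each of several independent random choices contributes a vector with entries in $[0,1]$ and entry sum at most $H$, where $H\ge2$. If every coordinate has expected total at most $R$, where $R\ge\max(1,\log H)$, then choices with all totals at most $R+O(\sqrt{R\log H})$ can be found in expected polynomial time.

We apply it with $H=2k$ and $R=2\Delta$. In both variants all weight totals are at most $C\Delta$, for an absolute constant $C$.

Each stream now has $L$ partitions of its chain into intervals. Intervals from different partitions are treated as different objects. At each middlebox, sort the intervals by decreasing rate and cut the list into groups of $\Delta$, the last possibly smaller. Each group is a *color*. Because the sampled paths are admissible, **the intervals of one partition have distinct colors**.

Suppose that at most $2\beta$ intervals of each color are used. For either weight, the first color of a middlebox contributes at most $2\beta$. Each later color contributes at most $2\beta/\Delta$ times the full weight of its predecessor. The resulting overload is at most

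$$2\beta(1+C)/w=O(m). \tag{4}$$

It remains to cover all chains within this budget.

### B. Step 2: Blocks and Random Reservation

We build a tree of depth $m$ for each stream. Add a dummy position at each end of its chain. In every partition these positions are singleton intervals with new private colors. Let $X_0$ consist of the two dummy positions, and let $R_0$ be the set of all intervals of the stream. For $j=1,\dots,m$ do the following.

1. Extend $X_{j-1}$ to an inclusion-maximal set $X_j$ of positions such that any two of its points lie together in fewer than $m$ intervals of $R_{j-1}$.
2. For $y\in X_j$, consider the intervals of $R_{j-1}$ that contain $y$. The $m$ that reach farthest right are its *right guards* at level $j$, and the $m$ that reach farthest left are its *left guards*. Ties are broken arbitrarily, and the two sets may overlap.
3. Obtain $R_j$ from $R_{j-1}$ by deleting all these guards.

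A *block* of level $j$ is a range $[y,y']$ between consecutive points of $X_j$. Its parent is the block of level $j-1$ that contains it. Blocks of different levels are different tree nodes even if they are equal as sets. The blocks of level $m$ are the *leaves*.

**Lemma 1** *The construction is well defined. Let $U=[y,y']$ be a block of level $j$.*

*(a) No interval of $R_j$ contains two points of $X_j$. Hence each meets at most two blocks of level $j$.*

*(b) At most $4mj\le L/2$ intervals outside $R_j$ meet $U$.*

*(c) If $j\ge1$, any right guard of $y$ and any left guard of $y'$ at level $j$ together cover $U$.*

*Proof:* The claims are clear for $j=0$. Assume them for $j-1$. By (a), $X_{j-1}$ satisfies the condition in item 1. By (b), every position lies in at least $L/2\ge m$ intervals of $R_{j-1}$, so the guards exist.

Fewer than $m$ intervals of $R_{j-1}$ contain two given consecutive points of $X_j$. Each of them is therefore a right guard of the left point and a left guard of the right point. This proves (a).

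If a guard of a point left of $y$ meets $U$, it contains $y$ and the predecessor of $y$ in $X_j$, so it is also a guard of $y$. The same holds on the right. Thus at most $4m$ guards of level $j$ meet $U$, and (b) follows from the claim for the parent of $U$.

Finally, let $y<z<y'$. By maximality, $z$ shares at least $m$ intervals of $R_{j-1}$ with some point of $X_j$, and hence with $y$ or with $y'$. In the first case every right guard of $y$ contains $z$. In the second case every left guard of $y'$ does. This proves (c). ■

A label is *clean* for a block $U$ of level $j$ if all its intervals that meet $U$ belong to $R_j$. By Lemma 1, at least $L/2$ labels are clean for $U$, and no interval of a clean label contains $U$.

Now each color independently *reserves* a uniformly random set of $\beta$ of its intervals, or all of them if it has fewer. A block $[y,y']$ of level $j\ge1$ is *closed* if some right guard of $y$ and some left guard of $y'$ at level $j$ are reserved. Such a block is covered by reserved intervals. A block is *live* if neither it nor any ancestor is closed.

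**Lemma 2** *Fix $z$ non-root blocks with pairwise distinct parents, possibly from different streams. The probability that none is closed is at most $\rho^z$, where $\rho=2e^{-60}$.*

*Proof:* If none is closed, each block has a side whose $m$ guards are all unreserved. Fix one of the $2^z$ choices of sides. An interval is a guard at no more than one level $j$. It then belongs to $R_{j-1}$ and meets at most two blocks of level $j-1$. The parents are distinct, so the interval occurs in at most two chosen sides. These sides therefore contain at least $zm/2$ distinct intervals.

Any $a$ given intervals of one color are all unreserved with probability at most $e^{-a\beta/\Delta}$, and colors are independent. The probability in question is thus at most $2^ze^{-zm\beta/(2\Delta)}=\rho^z$. ■

### C. Step 3: Splicing

Every block $B$ independently draws a uniformly random clean label $\lambda(B)$. The *territory* of $B$ consists of the blocks in its subtree that are not contained in an interval with label $\lambda(B)$. It contains $B$, and it contains the tree path from $B$ to each of its members.

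During this step some blocks become *anchors*. When $B$ becomes an anchor, it issues the following *requests* for every live block $U$ in its territory.

- If $U$ is not a leaf, then for each child $W$ of $U$ outside the territory, $B$ requests the interval with label $\lambda(B)$ that contains $W$. We call $W$ the *target* of the request.
- If $U$ is a leaf, $B$ requests each interval with label $\lambda(B)$ that meets $U$.

In both cases $U$ is the *site* of the request, and the level of $U$ is the *level* of the request.

Initially the roots are the only anchors. A color is *crowded* if pending requests ask for at least $\beta$ distinct intervals of that color. While some color is crowded, we *evict* one of its pending requests of least level. If this level is $m$, the procedure fails. Otherwise the target of the request becomes an anchor.

The subtrees of the targets of one anchor are disjoint from each other and from its territory. Everything created from a target stays in that target's subtree. Consequently **distinct anchors have disjoint territories**, and the procedure ends in polynomial time.

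If it does not fail, the reserved and the pending intervals number at most $2\beta$ per color. They also cover every leaf. A leaf that is not live is covered by reserved intervals. For a live leaf $U$, let $B$ be the deepest anchor on the tree path from the root to $U$. If $U$ is in the territory of $B$, requests of level $m$ cover it. Otherwise $U$ is in the subtree of a target of $B$. This target is not an anchor, so its request is still pending.

The next lemma is the core of the analysis. It shows that a failure requires $\beta/2$ live blocks on each of the $m$ levels below the roots, and that all of them can be located at a small counting cost.

**Lemma 3** *If there are $M$ non-dummy colors, the procedure fails with probability at most $Me^{-60\Delta}$.*

*Proof:* Call $U$ a *border block* of an interval $I$ if $U$ meets $I$ but is not contained in it. Such a block contains two adjacent positions of which exactly one is in $I$. There are at most two such pairs, and each lies in one block per level. So $I$ has at most $2(m+1)\le4m$ border blocks. The site of a request for $I$ is one of them.

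*Tracing a failure.* We define evictions $E_1,\dots,E_T$ going back in time, where $E_1$ is the failing one. Let $E_\tau$ have color $r_\tau$ and level $j_\tau$, so that $j_1=m$.

Just before $E_\tau$, pick $\beta$ pending requests for distinct intervals of color $r_\tau$. All have level at least $j_\tau$. Their anchors are distinct, because an anchor requests intervals of a single partition, and those have distinct colors. Sort these anchors by level and divide them into a shallow half and a deep half. Let $h_\tau$ be the least level in the deep half.

If $h_\tau=0$, stop and set $T=\tau$. Otherwise let $E_{\tau+1}$ be the eviction that created the *oldest* anchor of the deep half. Then

$$j_{\tau+1}\ge h_\tau-1. \tag{5}$$

Every anchor picked after step $\tau$ is older than all members of the deep half of step $\tau$. Hence at least $T\beta/2$ distinct anchors are picked.

Next, fix $j\in\{0,\dots,m\}$ and take the first $\tau$ with $h_\tau\le j$. Then $j_\tau\ge j$, either because $\tau=1$ or by (5). The shallow half of step $\tau$ thus consists of $\beta/2$ anchors of level at most $j$ that have picked requests of level at least $j$.

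For each picked anchor keep one picked request of greatest level, and take the tree path from the anchor to its site. These paths lie in distinct territories, so they are disjoint. They contain at least $\beta/2$ blocks of every level, and hence at least $m\beta/2=60\Delta$ blocks in total.

*Witnesses.* Define a *witness* to consist of colors $r_1,\dots,r_T$, with $r_1$ non-dummy, and a set of $A\ge T\beta/2$ triples $(I,U,B)$, such that the following hold.

- Each $r_{\tau+1}$ can be reached from $r_\tau$ by choosing an interval of color $r_\tau$, one of its border blocks, an ancestor of that block, and an interval of color $r_{\tau+1}$ containing that ancestor. Here and in the next item a block counts as its own ancestor.
- In each triple, $I$ has one of the listed colors, $U$ is a border block of $I$, and $B$ is an ancestor of $U$.
- The tree paths from $B$ to $U$ are disjoint and contain at least $60\Delta$ blocks in total.

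This definition does not involve the random choices of Steps 2 and 3. A witness *occurs* if, in each triple, $\lambda(B)$ is the label of $I$ and no block of the path other than $B$ is closed. Sites are live, so we have shown that a failure makes some witness occur.

*Counting.* Let the paths of a witness have $\ell_1,\dots,\ell_A$ blocks. Their top blocks are distinct, and their other blocks have distinct parents. Labels are independent of reservations. By Lemma 2, the witness occurs with probability at most

$$
\prod_{a=1}^{A}\frac2L\,\rho^{\ell_a-1}\ \le\ e^{-60\Delta}\prod_{a=1}^{A}\frac2L\,e^{\ell_a}\rho^{\ell_a-1}.
$$

Each color has at most $\Delta\cdot4m\cdot2m\cdot L\le\Delta^3$ possible successors, so there are at most $M\Delta^{3T}$ color sequences. Given the sequence, the $A$ pairs $(I,U)$ are distinct and come from a set of size at most $4mT\Delta$. Given $U$, the length $\ell$ determines $B$, and $\sum_{\ell\ge1}e^\ell\rho^{\ell-1}\le3$.

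Apart from the factor $e^{-60\Delta}$, the witnesses with a given color sequence and a given $A\ge T\beta/2$ therefore contribute at most

$$
\binom{4mT\Delta}{A}\Big(\frac6L\Big)^{A}\le\Big(\frac{48e\,m\Delta}{\beta L}\Big)^{A}=\Big(\frac e{20}\Big)^{A}\le4^{-A}.
$$

Summing over $A$ and $T$ bounds the failure probability by

$$Me^{-60\Delta}\sum_{T\ge1}2\big(\Delta^32^{-\beta}\big)^T.$$

Since $\beta\ge120\sqrt\Delta$, we have $\Delta^32^{-\beta}\le1/3$, and the sum is at most 1. ■

The short-chain variant replaces the eviction procedure by a local argument. It uses the theorem of Moser and Tardos [6].

> Suppose that each of polynomially many efficiently testable events, determined by independent variables that can be sampled efficiently, has probability at most $\pi$ and shares variables with at most $d$ others. If $e\pi(d+1)\le1$, an outcome that avoids all the events can be found in expected polynomial time.

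**Lemma 4** *If $\Delta\ge8\ln(2k)$, one can find in expected polynomial time a cover of all chains in which each color is used by at most $2\beta$ streams.*

*Proof:* Fix a clean label for every leaf. A live leaf asks for all intervals of that label that meet it. Together with the reserved intervals, these cover all chains. By Lemma 1(a), at most $2\Delta$ leaves can ask for an interval of a given color $r$.

Call $r$ *bad* if $\beta$ of these leaves, from distinct streams, are live. The root paths of such leaves contain $m\beta=120\Delta$ non-root blocks with distinct parents. By Lemma 2, $r$ is bad with probability at most $2^{2\Delta}\rho^{120\Delta}\le e^{-100\Delta}$.

This event depends only on the reservations of colors that share a stream with $r$. There are at most $\Delta L(k+2)\le e^{3\Delta}$ such colors, so the event shares variables with at most $e^{6\Delta}$ others. The Moser–Tardos theorem gives reservations with no bad color. ■

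---

**Algorithm 1: Randomized Splicing**

**Input:** A hub network of width $w$ and a solution $(x,D)$ of (1) with $D\ge1$.

1. Form the streams, sample $L$ paths for each fractional stream, and color their intervals.
2. Build the block trees and reserve up to $\beta$ random intervals of each color.
3. Run the eviction procedure, restarting from Step 2 on failure. In the short-chain variant apply Lemma 4 instead. Trim the cover of each chain to a partition and route the stream on the resulting path. For contiguous middleboxes, merge repeated visits.

---

**Theorem 1** *Let $(x,D)$ with $D\ge1$ be feasible for (1) in a hub network of width $w$. In expected polynomial time one can find a routing, possibly with returns, that sends at least $Dd_i$ for every commodity. Its overload is at most 2 at terminal switches and their links, and*

$$O\Big(1+\sqrt{(\log n)/w}\Big)$$

*at all other resources. If the middleboxes are contiguous, all its paths are admissible, though not necessarily in $\mathcal P$, and $n$ can be replaced by $\min(n,2k)$.*

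*Proof:* The demand and terminal bounds were proved in Step 1. At most $n$ streams are sampled, and each sampled path has at most $n$ intervals, so $M\le n^2L$. With $\Lambda=\ln n$, Lemma 3 bounds the failure probability by $n^2Le^{-60\Delta}\le1/n$.

After a success, take a minimal subcover of each chain and trim it to a partition. Every selected interval yields at most one visit, so (4) applies. For contiguous middleboxes, merging repeated visits raises no load.

In the short-chain variant, a stream visits each middlebox at most once after merging. Charge this visit to one of the stream's selected intervals at that middlebox. By Lemma 4, at most $2\beta$ intervals of each color are charged, and (4) applies again. ■

## IV. Worst-Case Evaluation

### A. A Matching Lower Bound

The following networks contain every play of a simple game. In each round the adversary names commodities that avoided the current middlebox, and each named commodity loses one of its chances to be served.

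**Theorem 2** *Let $w,\gamma$ be positive integers and let $Z=2^{64w\gamma^2}$. There are hub networks of width $w$ with contiguous middleboxes, unit demands and chains of length at most $Z$, for which (1) is feasible with $D=1$ and the following hold, even if returns are allowed.*

*(a) In a network with at most $2Z+3$ nodes, every routing that gives positive flow to all commodities overloads some service switch by more than $\gamma$.*

*(b) Let $w=1$. In a network with $n\le2Z^2+3$ nodes, the only finite table is at a terminal switch and has at least $\sqrt n$ entries. Every routing that overloads it by at most $\alpha$ and respects the middlebox capacities gives some commodity flow at most $2\alpha/\gamma$.*

*Proof:* Set $q=w\gamma$, $h=4\gamma$ and $K=4q$. There are $K$ commodities, with a common source and a different common destination.

Consider sequences of $q$-element sets of commodities. A sequence is *open* if every commodity occurs in fewer than $h$ of its sets. It is *$i$-final* if all its proper prefixes are open and $i$ occurs in exactly $h$ of its sets. An open sequence has length at most $K(h-1)/q=4(h-1)$. Hence there are at most $2^{4hK}=Z$ open or final sequences.

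Create a middlebox for every open sequence $u$. Give it capacity $w$, and give its service switch $2w$ entries. All other capacities are infinite.

The chain of commodity $i$ has one function $(i,s)$ for every $i$-final sequence $s$. Middlebox $u$ performs $(i,s)$ exactly when $s$ begins with $u$ followed by a set that contains $i$. Let $F_i(u)$ be the set of these functions.

If neither of $u,u'$ is a prefix of the other, $F_i(u)$ and $F_i(u')$ are disjoint. If $u'$ begins with $u$ followed by $S$, then $F_i(u')\subseteq F_i(u)$ when $i\in S$, and the two sets are disjoint otherwise. The family is thus laminar, and we can order the chain so that every $F_i(u)$ is an interval. The middleboxes are then contiguous.

Fix $\lambda\in\{0,\dots,h-1\}$. Each function $(i,s)$ is performed by exactly one middlebox $u$ in which $i$ occurs $\lambda$ times, namely the prefix of $s$ before occurrence $\lambda+1$ of $i$. The nonempty sets $F_i(u)$ of this kind partition the chain and define an admissible path. Give each of these $h$ paths $x(p)=1/h$. A middlebox lies on at most one of them for each commodity, so its fractional load is at most $K/h=w$. Thus (1) is feasible with $D=1$.

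We claim that

$$\textit{among any paths for $2q$ distinct commodities, more than $q$ visit a common middlebox.} \tag{6}$$

Suppose not, and start from the empty sequence. At an open sequence $u$, at least $q$ of the given paths avoid middlebox $u$. Append a set of $q$ of their commodities. Eventually the sequence is $i$-final for one of the given commodities $i$; call it $s$. The function $(i,s)$ is performed only by the prefixes at which $i$ was named. The path of $i$ avoids all of them, a contradiction.

For (a), choose one used path per commodity. By (6), some table with $2w$ entries needs more than $2q=2w\gamma$ rules.

For (b), take $Z$ copies of the commodities, functions and middleboxes, sharing the hub and the two terminals. Make the service tables infinite, and give the source $ZK\ge\sqrt n$ entries. The relaxation is still feasible with $D=1$.

Suppose every commodity receives flow at least $D'>0$. The routing uses at most $\alpha ZK$ paths, so some copy uses at most $\alpha K$. In that copy at least $2q$ commodities use at most $2\alpha$ paths each. Each of these commodities has a path with flow at least $D'/(2\alpha)$. By (6), more than $\gamma$ of these paths share a middlebox of capacity 1. Hence $D'\le2\alpha/\gamma$. ■

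Take $\gamma=\lfloor\sqrt{(\log_2n)/(66w)}\rfloor$ and add idle terminal switches to reach $n$ nodes. If this gives $\gamma=0$, the trivial lower bound 1 suffices. Theorems 1 and 2(a) then show that the worst-case overload in hub networks with returns is

$$\Theta\Big(1+\sqrt{(\log n)/w}\Big).$$

Choosing $\gamma$ from $k$ instead gives $\Theta(1+\sqrt{(\log k)/w})$ for contiguous middleboxes.

Part (b) addresses the flow scaling in Theorem 2 of [1]. If the service tables are unlimited, scaling down the routing of our Theorem 1 respects all link and middlebox capacities, overloads tables by at most 2, and keeps a fraction $\Omega(1/\sqrt{\log n})$ of the throughput. No constant table overload allows more in the worst case, even when every table is far larger than Theorem 1 of [1] requires.

### B. The Role of the Assumptions

Both examples below force each commodity to commit to one of $q$ options. They then apply the usual pigeonhole argument for gaps of order $\log n/\log\log n$; compare [4], [7].

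**Theorem 3** *For every $q\ge2$ there are networks with $q^{O(q)}$ nodes in which (1) is feasible with $D=1$ and each table can hold the rules of any one path of $\mathcal P$, but every routing that gives positive flow to all commodities has table overload at least $q$. This holds*

*(a) for hub networks, if only admissible paths may be used;*

*(b) for tree networks with a constrained two-tier core and single-function middleboxes, even with returns.*

*Proof:* There are $K=q^2$ commodities of unit demand, with a common source and a different common destination. Service switches have two entries, and capacities not mentioned are infinite. Below, $\lambda$ ranges over $1,\dots,q$ and $S$ over the $q$-element sets of commodities.

(a) The chain of $i$ has a first function, then a separator function, and then $q$ sections. Section $\lambda$ has a function $(i,\lambda,S)$ for each $S\ni i$. A private middlebox $H_{i,\lambda}$ performs the first function and all of section $\lambda$. Another private middlebox performs the separator. A shared middlebox $Q_{\lambda,S}$ performs $(i,\lambda,S)$ for all $i\in S$.

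Path $\lambda$ of commodity $i$ uses $H_{i,\lambda}$ for the first function, shared middleboxes for section $\lambda$, and private middleboxes for everything else. These paths are admissible, and $x(p)=1/q$ is feasible.

Any admissible path uses some $H_{i,\lambda}$ for the first function and leaves it for the separator. It must then visit every $Q_{\lambda,S}$ with $S\ni i$. Some set $S$ of $q$ commodities chooses the same $\lambda$, and the switch of $Q_{\lambda,S}$ has overload at least $q$.

(b) Replace the hub by a root with $2K$ entries, adjacent to the terminals and to $q$ pod switches. Each chain has $2Kq$ rounds. In round $\tau$, commodity $i$ needs the functions $(\tau,S)$ for all $S\ni i$. For every function, every pod switch has a service switch whose middlebox performs only that function.

The path that stays in one pod is admissible and visits the root twice. Giving each of the $q$ such paths mass $1/q$ is feasible.

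Now choose one used path per commodity. If the root has overload below $q$, these paths visit it fewer than $2Kq$ times. So there is a round $\tau$ inside which no path changes pods. Some set $S$ of $q$ commodities shares a pod in that round, and all of them visit its middlebox for $(\tau,S)$. ■

## V. Related Work

The closest work is [1], which extends the treatment of forwarding table limits by Cohen et al. [8] to middleboxes. Rost and Schmid [9] round service chain embeddings by sampling whole embeddings. Routing with consolidated middleboxes [10] is studied in [11], where a flow receives all its functions at one machine. Charikar et al. [12] study fractional flows with in-network processing and no table limits.

To our knowledge, the best earlier bounds for our setting come from general rounding theorems. Let $\theta=(\log n)/w\ge1$. Randomized rounding [2] gives overload $O(\theta/(1+\log\theta))$, and partial resampling [3] allows $n$ to be replaced by $2k$. Theorem 1 gives $O(\sqrt\theta)$. By Theorem 3(a), no method that only selects admissible paths can achieve this in all hub networks. Our theorem improves the largest overload among all resources. It does not keep the $1+\epsilon$ guarantee of [1] for large tables.

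Covering with colored intervals is related to resource minimization for fire containment [13], where the intervals form a tree and the colors are its levels. The tree of sequences in Theorem 2 is in the spirit of the indecomposable coverings of Pach, Tardos and Tóth [14]. Their construction groups siblings together, whereas here each fractional path may use a color only once. A gap of order $\sqrt{\log n}$ also arises in a different problem, scheduling with machine-dependent norms [15].

Several ingredients of the algorithm are standard. Sorting into buckets is due to Shmoys and Tardos [16], and the vertex argument to Lenstra, Shmoys and Tardos [17]. The eviction rule resembles deferred acceptance [18], and tracing a failure backward is the witness method used in [6], [19]. The new ingredients are the guard hierarchy, the combination of reservation with random relabeling, and a witness that has many blocks at every level.

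## VI. Conclusion

We determined the worst-case gap between the path relaxation of [1] and actual routing in hub networks with consolidated middleboxes. When the relaxation meets all demands and returns are allowed, it is $\Theta(1+\sqrt{(\log n)/w})$. For contiguous middleboxes the same bound holds with admissible paths, and the chain length can replace $n$.

The results are asymptotic. The constants in the algorithm are large, and the lower bounds use long chains. The lower bounds concern the relaxation and do not establish computational hardness. It remains open whether the chain length can replace $n$ for arbitrary function sets, and whether a stronger relaxation permits a better approximation.
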